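# Intervals of significance under heterogeneity: why it has to be the median

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Narrowest Significance Pursuit (RNSP) returns intervals that each contain a change in the median, at a prescribed global level, even if every observation has a different distribution. We ask which other measures of centrality admit such a method, and show that essentially none do. Let θ be a continuous, location and scale equivariant functional other than a quantile. Then every positive continuous density has a total variation neighbourhood in which no valid procedure detects a change in θ with probability above its nominal level, whatever the sample size. This holds however little heterogeneity is allowed. In dimension $d\ge2$, the spatial median is the only orthogonally equivariant exception, and there is no affine equivariant one. For Gaussian noise, we find the exact size of the largest undetectable shift for the midhinge (about 1.15 standard deviations) and for the Tukey median ($2\Phi^{-1}\{d/(d+1)\}$). A variant of RNSP detects all larger shifts.

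## 1 Introduction

A suspected change in a data sequence is most useful when it comes with a statement of significance. Such statements are provided by multiscale confidence sets (Frick et al., 2014), Narrowest Significance Pursuit (Fryzlewicz, 2024), Bonferroni triplets (Jang and Walther, 2024) and conformal localisation (Hore and Ramdas, 2026). These methods restrict the law of the noise or require exchangeability between changes. RNSP (Fryzlewicz, 2021) and multiscale quantile segmentation (Jula Vanegas et al., 2022) allow the law to change at every observation. Both work with signs, and so both target a quantile.

In this paper, we ask whether that choice of target is forced. Trimmed means and the Hodges–Lehmann centre are also robust, are more efficient than the median in Gaussian samples, and can be tested for change when the noise is stationary (see Vogel and Wendler, 2017, for the latter). For multivariate data, the Tukey median is a natural candidate. Could some procedure, not necessarily resembling RNSP, give intervals of significance for these targets under heterogeneity?

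We show that no such procedure is consistent against small changes. If a continuous location functional satisfies no bounded estimating equation, then all sufficiently small changes are undetectable, near every noise density and at every sample size (Theorem 3.1). Under the usual equivariance requirements, only quantiles and the spatial median satisfy such an equation (Theorem 3.2). The failure occurs even for i.i.d. Gaussian noise, and for procedures that need only be valid in an arbitrarily small neighbourhood of the Gaussian law. We next relate these results to earlier work.

Bahadur and Savage (1956) showed that nonparametric inference on the mean is impossible, because a small amount of mass can move the mean arbitrarily far. That argument does not apply to robust functionals. The general criterion for testability is that two convex hulls be separated in total variation. It is due to Le Cam (see Kraft, 1955) and was extended to non-dominated models by Larsson et al. (2026). We use its easy direction, and our work lies in showing how large the relevant hull is.

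Casgrain et al. (2024) construct tests under heterogeneity from bounded identification functions, and Theorem 3.1 is a converse to that construction. The closest earlier results concern scalar functionals with convex level sets. Under regularity conditions these have identification functions (Weber, 2006; Steinwart et al., 2014). Among distortion risk measures they are essentially the mean and the quantiles (Kou and Peng, 2016; Wang and Wei, 2020), which excludes trimmed means. The univariate case of our Corollary 3.1 is close to these characterisations. However, a non-convex level set only supplies some particular mixture at which inference fails. We obtain failure on a whole neighbourhood of every density, under arbitrarily mild heterogeneity and in any dimension. We know of no earlier result of this kind.

Undetectable jumps also arise under Huber contamination (Li and Yu, 2021; Tang et al., 2026). There, the target belongs to an uncontaminated law that the data do not identify, and the median is affected too. Our target is a functional of the actual law of each observation.

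Section 2 gives the setting and extends RNSP to general bounded scores. Section 3 contains the main results, and Section 4 computes the sizes of undetectable changes. Section 5 is a short discussion. The longer proofs are in the appendix.

## 2 Setting and review of the RNSP construction

### 2.1 Honest procedures and invisible changes

Let $\mathcal P$ be the set of continuous, strictly positive probability densities on $\mathbb R^d$, with the $L^1$ norm $\|\cdot\|$. If $X$ has density $g$, write $\tau_ag$ and $Ag$ for the densities of $X+a$ and $AX$. The standard normal density is $\phi$, and its univariate distribution function is $\Phi$.

A *centre* is a map $\theta:\mathcal P\to\mathbb R^d$ with $\theta(\tau_ag)=\theta(g)+a$. It is *scale*, *orthogonally* or *affine equivariant* if $\theta(Ag)=A\theta(g)$ whenever $A$ is, respectively, a positive multiple of the identity, orthogonal or invertible.

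**Assumption 2.1.** *The observations $Y_1,\dots,Y_T$ are independent, with densities $g_1,\dots,g_T$ in a known noise class $\mathcal G$. A noise class is a non-empty, translation-invariant, relatively open subset of $\mathcal P$.*

Thus $Y_t=f_t+Z_t$, where the signal is $f_t=\theta(g_t)$ and the density of $Z_t$ lies in
$$\mathcal G_0=\{g\in\mathcal G:\theta(g)=0\}.$$
A change-point is a location $\eta$ with $f_\eta\ne f_{\eta+1}$. The choice $\mathcal G=\mathcal P$ leaves the heterogeneity unrestricted. Mild heterogeneity is described by $\mathcal G_r(p)$, the set of all translates of the densities $g\in\mathcal P$ with $\|g-p\|<r$.

**Assumption 2.2.** *The centre θ is continuous on $\mathcal G$.*

This weak form of robustness holds for quantiles, trimmed means, the Hodges–Lehmann centre and the spatial median. Assumption 2.1 is in force throughout, and Assumption 2.2 only where stated.

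**Definition 2.1.**

(a) *A possibly randomised procedure that returns a set of intervals is honest at level α if, for all $g_1,\dots,g_T\in\mathcal G$, the probability that it returns an interval on which $f$ is constant is at most α.*

(b) *A family $\mathcal A\subseteq\mathcal G$ is invisible if, for all $T$, α and $g_1,\dots,g_T\in\mathcal A$, every procedure honest at level α has non-empty output with probability at most α.*

(c) *A change from $g$ to $g'$ is detectable if, for every α, some sequence of procedures honest at level α has the following property. When this is the only change and it occurs at $\lfloor T/2\rfloor$, an interval of length $O(\log T)$ containing it is returned with probability at least $1-\alpha-o(1)$.*

On an invisible family, no honest procedure does better than one that ignores the data. Let $C$ be the closed convex hull of $\mathcal G_0$ in $L^1$. The next result is the standard mixture argument.

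**Proposition 2.1.** *If $\inf_c\sup_{g\in\mathcal A}\operatorname{dist}(g,\tau_cC)=0$, then $\mathcal A$ is invisible.*

**Proof.** The probability of non-empty output is affine and 1-Lipschitz in each $g_t$. It is at most α when all $g_t$ lie in $\tau_c\mathcal G_0$, as $f$ is then constant. It is therefore at most α when they all lie in $\tau_cC$. The Lipschitz property gives the result. □

### 2.2 RNSP with general bounded scores

Let Ψ be a finite set of functions $\psi:\mathbb R^d\to[-1,1]$ such that
$$\int\psi g\le0\qquad\text{for all }g\in\mathcal G_0.\tag{1}$$
We require the translates of each ψ to form a Glivenko–Cantelli class. All our examples are monotone or semi-algebraic, so their translates form VC-subgraph classes and this holds. Define
$$D_{[s,e]}=\inf_{c\in\mathbb R^d}\max_{\psi\in\Psi}\max_{I\subseteq[s,e]}|I|^{-1/2}\sum_{t\in I}\psi(Y_t-c),\qquad\lambda_\alpha=\{2\log(|\Psi|T^2/\alpha)\}^{1/2},$$
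where $I$ ranges over intervals. The procedure returns a shortest interval with $D_{[s,e]}>\lambda_\alpha$, if there is one, and repeats the search on either side of it. For $\Psi=\{\pm\operatorname{sign}\}$, this is RNSP with a conservative threshold. The following proof adapts that of Fryzlewicz (2021).

**Proposition 2.2.** *This procedure is honest. It detects a change from $g$ to $g'$, in the sense of Definition 2.1(c), whenever*
$$\kappa:=\inf_c\max_{\psi\in\Psi}\max_{h\in\{g,g'\}}\int\psi(x-c)h(x)\,dx>0.$$

**Proof.** By (1), Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ we have $\sum_{t\in I}\psi(Z_t)\le\lambda_\alpha|I|^{1/2}$ for all $I$ and ψ. On this event, taking $c=f_s$ gives $D_{[s,e]}\le\lambda_\alpha$ whenever $f$ is constant on $[s,e]$.

For a change at η, put $m=\lceil4\lambda_\alpha^2/\kappa^2\rceil$. The uniform law of large numbers gives $D_{[\eta-m+1,\eta+m]}\ge m^{1/2}\{\kappa-o_P(1)\}$. So an interval of length at most $2m$ is returned with probability tending to one, and honesty completes the proof. □

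For the $q$-quantile, take $\Psi=\{\pm(q-\mathbb I(x\le0))\}$. For the spatial median, the unique root $c$ of $\int(x-c)|x-c|^{-1}g(x)\,dx=0$, take $\Psi=\{\pm x_i/|x|:i\le d\}$. In both cases, if $\theta(g)\ne\theta(g')$, the function of $c$ minimised in κ is continuous, positive and bounded away from zero at infinity. Every change in these centres is therefore detectable.

## 3 Centres that admit intervals of significance

### 3.1 Necessity of a bounded score

The space of *bounded scores* of θ is
$$V(\mathcal G)=\Big\{\psi\in L^\infty:\int\psi g=0\text{ for all }g\in\mathcal G_0\Big\}.$$
Its members are the bounded estimating equations that θ satisfies throughout $\mathcal G$.

**Theorem 3.1.** *Let Assumption 2.2 hold and let $V(\mathcal G)=\{0\}$. For every $p\in\mathcal G$, there are $c\in\mathbb R^d$ and $\varepsilon>0$ such that $\tau_cC$ contains every probability density within distance ε of $p$. In particular, every $p\in\mathcal G$ has an invisible neighbourhood.*

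To interpret this, suppose that the noise is in fact i.i.d., with any density in $\mathcal G_0$. If the range of the signal is small enough, an honest procedure reports nothing with probability at least $1-\alpha$. The permitted range depends neither on $T$ nor on the lengths of the segments. The reason is that the data can be imitated by drawing each $g_t$ at random from densities that all have centre $c$.

The set of densities has no interior in $L^1$, so the theorem does not follow by taking a supporting hyperplane. Instead, we pass to a limit of separating functions that are uniformly bounded from one side only. Brouwer's theorem and translation equivariance then show that this limit is a non-zero bounded score.

### 3.2 Equivariant centres

**Theorem 3.2.** *Let Assumption 2.2 hold and let θ be scale equivariant. Every $p\in\mathcal G$ has an invisible neighbourhood in each of the following cases.*

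(a) *$d=1$, and there is no $q$ for which θ is the $q$-quantile throughout $\mathcal G$.*

(b) *$d\ge2$, the class $\mathcal G$ is orthogonally invariant and contains a spherically symmetric density, and θ is orthogonally equivariant but is not the spatial median throughout $\mathcal G$.*

(c) *$d\ge2$ and θ is affine equivariant.*

With Proposition 2.2, parts (a) and (b) give a dichotomy. Either RNSP detects every change in θ, or small changes are invisible near every density.

A quantile is unaffected by moving mass around on one side of it. Trimmed means, the midhinge and the Hodges–Lehmann centre can each be altered by an arbitrarily small such move, so part (a) applies to them for every noise class. Part (b) covers $\mathcal P$ and every $\mathcal G_r(\phi)$. Huber's M-functional with a fixed scale does have a bounded score, but it is not scale equivariant.

Continuity can be dropped if we ask only for one invisible shift.

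**Corollary 3.1.** *Let $\mathcal G=\mathcal P$, and let θ be any scale equivariant centre, not assumed continuous or measurable. Suppose that no pair $\{g,\tau_ag\}$ with $a\neq0$ is invisible. If $d=1$, then θ is a quantile. If θ is orthogonally equivariant, then it is the median ($d=1$) or the spatial median ($d\ge2$). If $d\ge2$, then θ is not affine equivariant.*

**Proof.** By Theorem 3.2, it suffices to prove continuity. Let $g_n\to g$ and $c_n=\theta(g_n)$.

Suppose that $c_n\to c\ne\theta(g)$ along a subsequence. Then $\tau_{c-c_n}g_n\to g$, so both $g$ and $\tau_{c-\theta(g)}g$ lie in $\tau_cC$. They form an invisible pair.

Suppose instead that $|c_n|\to\infty$ and $a_n=c_n/|c_n|\to a$ along a subsequence. Let $A_n$ be multiplication by $1+|c_n|^{-1}$. The densities $A_ng_n$ and $\tau_{a_n}g_n$ have the same centre $c_n+a_n$, and they converge to $g$ and $\tau_ag$. This pair is invisible by Proposition 2.1. Hence $c_n\to\theta(g)$. □

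## 4 Sizes of the invisible changes

This section quantifies the effect for Gaussian noise. We begin with three univariate centres:

- the *midhinge*, which is the average of the two quartiles;
- the *Hodges–Lehmann centre*, which is the median of $(X+X')/2$ for independent $X,X'\sim g$;
- the *interquartile mean*, which is the 25% trimmed mean.

With the constants in Table 1, define
$$c^*=\inf_{0<\xi<1}\big\{\omega\,\Phi^{-1}(\pi_1+\pi_2\xi)+(1-\omega)\,\Phi^{-1}(1-\pi_3\xi)\big\}.\tag{2}$$

| centre | $(\pi_1,\pi_2,\pi_3)$ | ω | $2c^*$ |
|---|---|---|---|
| midhinge | $(1/4,\ 1/2,\ 1/4)$ | $1/2$ | 1.15 |
| Hodges–Lehmann | $(1/12,\ 7/12,\ 1/3)$ | $1/2$ | 0.63 |
| interquartile mean | $(1/4,\ 3/10,\ 9/20)$ | $3/5$ | 0.25 |

Table 1: Constants in (2), and the resulting invisible shifts to two decimal places.

**Theorem 4.1.** *Let $\mathcal G=\mathcal P$ and $d=1$. For each centre in Table 1, the family $\{N(\mu,1):|\mu|\le c^*\}$ and all its translates are invisible. For the midhinge, every larger shift, that is, of size above $2c^*$, is detectable.*

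We do not claim that the last two rows of Table 1 are sharp.

The halfspace depth of a point is the infimum of the probabilities of the closed halfspaces containing it. The *Tukey median* is the centroid of the set of deepest points.

**Theorem 4.2.** *Let $\mathcal G=\mathcal P$ and $d\ge2$, and let θ be the Tukey median. A change from $N(\mu,I)$ to $N(\mu+\delta,I)$ is invisible if*
$$|\delta|\le2\Phi^{-1}\{d/(d+1)\},$$
*and is detectable otherwise.*

The threshold is about 0.86 for $d=2$ and 2.67 for $d=10$, and it grows like $(8\log d)^{1/2}$. For $d=1$ the formula gives zero, in agreement with the consistency of RNSP.

Our last result shows, in one example, how the invisible range shrinks with the amount of heterogeneity.

**Proposition 4.1.** *Let θ be the Hodges–Lehmann centre and $\mathcal G=\mathcal G_r(\phi)$. There are constants $0<c_1<c_2$ such that, for all small $r$, a shift of $N(0,1)$ by $\delta>0$ is invisible if $\delta\le c_1r^2$ and detectable if $\delta\ge c_2r^2$.*

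## 5 Discussion

*Larger and smaller models.* A procedure honest over a larger model, for example one permitting atoms or dependence, is also honest in our sense, so the negative results apply to it. They do rely on the law being free to change at every observation. If it is constant on known consecutive pairs, then RNSP applied to the pair averages is honest for the Hodges–Lehmann centre.

*Confidence sets for a common centre.* Under the conditions of Theorem 3.1, $p\in\tau_{c'}C$ for all $c'$ in some ball. Consider a level $1-\alpha$ confidence set for the common centre of heterogeneous observations from $\mathcal G$. When the data are i.i.d. from $p$, the mixture argument shows that this set contains each point of the ball with probability at least $1-\alpha$. Its expected volume therefore does not tend to zero.

## A Proofs

Let $L^1_+$ be the set of non-negative integrable functions, and let $K=\{\beta g:\beta\ge0,\ g\in C\}$. This is a closed convex cone. For a positive continuous $v\in L^1$, we write $\theta(v)$ for $\theta(v/\|v\|)$. Normalising $v$ at most doubles its distance from a given density. Translations and invertible linear maps act continuously and isometrically on $L^1$.

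**Lemma A.1.** *Let Assumption 2.2 hold, and let $g\in\mathcal G_0$ and $\rho>0$. There is $\gamma>0$ with the following property. If $a\mapsto v_a$ is a continuous map from $\{|a|\le\rho\}$ to $L^1_+$ with $\|v_a-\tau_ag\|\le\gamma$ for all $a$, then some $v_a$ lies in $K$. If all the $v_a$ are positive and continuous, then some $v_a$ is a multiple of a member of $\mathcal G_0$.*

**Proof.** Choose $\gamma<1/4$ so that every $h\in\mathcal P$ with $\|h-g\|\le4\gamma$ lies in $\mathcal G$ and has $|\theta(h)|\le\rho$.

Suppose first that each $v_a$ is positive, continuous and within $2\gamma$ of $\tau_ag$. Then $v_a/\|v_a\|\in\mathcal G$ and $|\theta(v_a)-a|\le\rho$. By Brouwer's theorem, the map $a\mapsto a-\theta(v_a)$ has a fixed point, at which $\theta(v_a)=0$.

In general, apply this to the convolutions of $v_a$ with $N(0,\sigma^2I)$, which satisfy the same conditions for small σ. Let $\sigma\to0$ along a sequence on which the fixed points converge, and use the closedness of $K$. □

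**Lemma A.2.** *Let Assumption 2.2 hold and let $V(\mathcal G)=\{0\}$. For any positive continuous $p\in L^1$, there are a positive continuous function $u$ and $\varepsilon_0>0$ such that $\tau_au\le p$ for all $|a|\le1$, and*
$$\{v\in L^1_+:\|v-u\|\le\varepsilon_0\}\subseteq K.$$

**Proof.** *Step 1: construction of $u$.* For $k=1,2,\dots$, set
$$w(x)=\min_{|y|\le2|x|}p(y),\qquad w_k(x)=k\max_{|a|\le k}w(x-a).$$
The $w_k$ are positive and continuous, they increase to infinity, and $\tau_aw_k\le w_{k+1}$ for $|a|\le1$. If $|x|\ge2k$ and $|a|\le k$, then $2|x-a|\ge|x|$ and so $w(x-a)\le p(x)$. Each $w_k$ is therefore bounded by a multiple of $p$.

Call a non-negative function *thin* if it is bounded by some $w_k$. Sums, positive multiples and translates of thin functions are thin. The thin members of $\mathcal G_0$ are dense in $\mathcal G_0$: given $g$, normalise and re-centre $\min(g,w_k)$, and let $k\to\infty$.

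Choose a sequence $(g_j)$ of thin members of $\mathcal G_0$ that contains, for every $k$,

- an $L^1$-dense subset of $\{g\in\mathcal G_0:g\le w_k\}$, and
- a density bounded below by a positive multiple of $w_k$.

The latter exists by Lemma A.1, applied to $v_a=\tau_ag+\gamma w_k/\|w_k\|$ with $g$ thin. Put $u=\sum_j\beta_jg_j$, where the $\beta_j>0$ are so small that $\beta_j\tau_ag_j\le2^{-j}p$ for $|a|\le1$. Then $u$ is positive and continuous, $\tau_au\le p$ for $|a|\le1$, and each $w_k$ is bounded by a multiple of $u$.

*Step 2: a limit of separating functions.* Suppose that no $\varepsilon_0$ works. Then there are $u_n\in L^1_+\setminus K$ with $u_n\to u$. The Hahn–Banach theorem gives $\psi_n\in L^\infty$ with
$$\int\psi_nu_n>0,\qquad\int\psi_nv\le0\quad\text{for all }v\in K.$$
Normalise so that $\operatorname{ess\,sup}\psi_n=1$. The negative part of $\psi_n$ then has integral at most $\|u_n\|$ against $u_n$, so
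$$\int_{\{\psi_n<-M\}}u\le\frac{\|u_n\|}{M}+\|u_n-u\|.\tag{3}$$
Pass to a subsequence along which, for every integer $M\ge1$, $\max(\psi_n,-M)$ has a weak* limit $\psi^M$. These limits are at most 1, decrease with $M$, and satisfy $\int\psi^Mu\ge0$. By monotone convergence, their limit ψ satisfies
$$\int\psi u\ge0,\qquad\int|\psi|u<\infty.\tag{4}$$
In particular, $\int|\psi|w_k<\infty$ for all $k$.

*Step 3: ψ is non-zero.* Fix a thin $g\in\mathcal G_0$ and $\rho\in(0,1]$, and take γ from Lemma A.1. The translates $\tau_ag$ with $|a|\le1$ are bounded by a common multiple of $u$. By (3), we can fix $M$ so that, for all large $n$, each of them gives mass at most $\gamma/2$ to $\{\psi_n<-M\}$.

Choose densities $h_n$ with $\int\psi_nh_n\ge1/2$, and apply Lemma A.1 to
$$v_a=\tau_ag\cdot\mathbb I(\psi_n\ge-M)+\tfrac\gamma2h_n.$$
We obtain $|a_n|\le\rho$ with $\int\psi_nv_{a_n}\le0$, and hence
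$$\int\max(\psi_n,-M)\,\tau_{a_n}g\le-\gamma/4.$$
At a limit point $a$ of $(a_n)$, this gives
$$\int\psi\,\tau_ag\le\int\psi^M\tau_ag\le-\gamma/4<0.\tag{5}$$
Thus $\psi\ne0$.

*Step 4: ψ is a bounded score.* Let $\rho\to0$ in (5). Dominated convergence gives $\int\psi g\le0$ for every thin $g\in\mathcal G_0$. By (4), $\sum_j\beta_j\int\psi g_j\ge0$, so every term of this sum is zero. Each thin $g\in\mathcal G_0$ is an almost everywhere limit of members of $(g_j)$ bounded by a common $w_k$. Therefore
$$\int\psi g=0\qquad\text{for every thin }g\in\mathcal G_0.\tag{6}$$

Now fix $g\in\mathcal G_0$ with $g\le w_k$, and take γ from Lemma A.1 with $\rho=1$. Let $h$ be any continuous, compactly supported density. For some $|a|\le1$, the thin function $\tau_ag+\gamma h$ is a multiple of a member of $\mathcal G_0$. By (6),
$$\Big|\int\psi h\Big|\le\gamma^{-1}\int|\psi|w_{k+1}.$$
This bound does not depend on $h$, and ψ is locally integrable, so $\psi\in L^\infty$. By density, (6) extends to all of $\mathcal G_0$. Hence ψ is a non-zero member of $V(\mathcal G)$, a contradiction. □

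**Proof of Theorem 3.1.** We may assume that $\theta(p)=0$. Choose $\beta\in(0,1/2)$ so that every $g\in\mathcal P$ with $\|g-p\|\le2\beta$ lies in $\mathcal G$ and has $|\theta(g)|\le1$. Take $u$ and $\varepsilon_0$ from Lemma A.2, applied to $\beta p$.

The map $c\mapsto\theta(p-\tau_cu)$ sends the closed unit ball continuously into itself, so it has a fixed point $c_0$. Define
$$b_0=p-\tau_{c_0}u,\qquad b_\rho=\min\Big\{b_0,\ \min_{|a|\le\rho}\tau_ap\Big\}.$$
The function $b_\rho$ is positive and continuous, and $\tau_ab_\rho\le p$ for $|a|\le\rho$. As $\rho\to0$, we have $b_\rho\to b_0$ in $L^1$ and $\theta(b_\rho)\to c_0$. We can therefore fix $\rho>0$ such that, with $b=b_\rho$ and $c=\theta(b)$, we have $b/\|b\|\in\mathcal G$ and
$$\|p-\tau_ab-\tau_cu\|\le\varepsilon_0/2\qquad\text{for all }|a|\le\rho.\tag{7}$$
Take γ from Lemma A.1 for this ρ and the density $\tau_{-c}b/\|b\|\in\mathcal G_0$. Put $\varepsilon=\min(\gamma\|b\|,\varepsilon_0/4)$.

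Let $g$ be a density with $\|g-p\|\le\varepsilon$, and set $v_a=\min(\tau_ab,g)$. Since $\tau_ab\le p$, we have $\|v_a-\tau_ab\|\le\varepsilon$. Lemma A.1, applied to $\tau_{-c}v_a/\|b\|$, gives an $a$ with $v_a\in\tau_cK$. The remainder $g-v_a$ is non-negative and, by (7), lies within $\varepsilon_0/2+2\varepsilon\le\varepsilon_0$ of $\tau_cu$. So it also belongs to $\tau_cK$.

Adding the two parts gives $g\in\tau_cK$. As $g$ has mass one, $g\in\tau_cC$. Invisibility follows from Proposition 2.1. □

The next proofs use a smoothing device. Let Γ be the group of positive multiples of rotations of $\mathbb R^d$. For bounded ψ and a continuous, compactly supported probability density ν with respect to Haar measure on Γ, put
$$\psi_\nu(x)=\int\psi(Ax)\nu(A)\,dA.$$
This function is continuous on $\mathbb R^d\setminus\{0\}$, because Γ acts transitively on each component of that set. Also, $\psi_\nu\to\psi$ weak* as ν concentrates at the identity. There are two consequences.

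**(S1)** Every member of a finite-dimensional Γ-invariant subspace of $L^\infty$ has a version continuous away from the origin. Indeed, the functions $\psi_\nu$ span a dense subspace of it, which must be the whole space.

**(S2)** Let $\mathcal G=\mathcal P$, let θ be Γ-equivariant, and let $p$ be a density outside $C$. Then some bounded ψ, continuous away from the origin, satisfies (1) and $\int\psi p>0$. To see this, separate $p$ from $K$ and smooth the separating function.

**Proof of Theorem 3.2.** By Theorem 3.1, it suffices to show that $V(\mathcal G)=\{0\}$ in each case. Suppose not.

*The dimension of the score space.* We first show that $\dim V(\mathcal G)\le d$ for any noise class on which θ is continuous. Let $\psi_1,\dots,\psi_m$ be linearly independent scores and put $J(h)=(\int\psi_ih)_{i\le m}$. Then $J$ vanishes on $K$. Choose $g\in\mathcal G_0$ to be a re-centred Gaussian convolution, so that $a\mapsto\tau_ag$ is Lipschitz in $L^1$. Lemma A.1 with $v_a=\tau_ag+h$ gives
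$$\{-J(h):h\in L^1_+,\ \|h\|\le\gamma\}\subseteq\{J(\tau_ag):|a|\le1\}.$$
The left side is convex, contains 0 and spans $\mathbb R^m$, so it has non-empty interior. The right side is a Lipschitz image of a $d$-dimensional ball. Hence $m\le d$.

*Invariance.* Fix $p\in\mathcal G$, taking it spherically symmetric about 0 in case (b). For small $r$, the spaces $V(\mathcal G_r(p))$ contain $V(\mathcal G)$, have dimension at most $d$, and grow as $r$ decreases. They therefore equal a fixed non-zero space $W$ for all $r$ up to some $r_0>0$.

Suppose that θ is equivariant under $A$ and that $\|Ap-p\|<r_0/2$. Then $A$ maps $\mathcal G_{r_0/2}(p)$ into $\mathcal G_{r_0}(p)$ and preserves the condition $\theta=0$. Thus $\psi\circ A\in W$ for all $\psi\in W$. A connected group is generated by any neighbourhood of its identity, so $W$ is invariant under Γ, and (S1) applies. In case (b), $W$ is also invariant under all orthogonal matrices. In case (c), it is invariant under all matrices of positive determinant.

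*Case (a).* Here $W=V(\mathcal G)$ is spanned by one function ψ, so $\psi(ax)=\chi(a)\psi(x)$ for $a>0$. Comparing sup-norms gives $|\chi|=1$, and $\chi(a)=\chi(a^{1/2})^2$ gives $\chi=1$. So ψ takes a constant value $k_-$ on the negative half-line and $k_+$ on the positive one. These values differ, as a non-zero constant is not a score. The score equation now says that θ is the quantile of order $k_+/(k_+-k_-)$ throughout $\mathcal G$, a contradiction.

*Case (b).* Fix a two-dimensional subspace and an integer $k\ge2$. Let $A$ rotate this plane by $2\pi/k$ and act as $-I$ on its orthogonal complement. Then $A$ has finite order and fixes only the origin, so every $A$-invariant member of $\mathcal P$ has centre 0.

Let $\psi\in W$, and let $h$ be a continuous $A$-invariant density. For small $\beta>0$, ψ integrates to zero against both $p$ and $(1-\beta)p+\beta h$. Hence $\int\psi h=0$. Concentrating $h$ on the orbit of a point $x\ne0$ of the plane gives
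$$\sum_{j=1}^k\psi(A^jx)=0.$$
On any circle centred at the origin, the Fourier coefficients of ψ therefore vanish at all multiples of every $k\ge2$. Only the frequencies $\pm1$ remain. For each $R>0$, the function $x\mapsto|x|\psi(Rx/|x|)$ is thus linear on every two-dimensional subspace, and so is linear. Consequently
$$\psi(x)=\langle b(|x|),x\rangle/|x|$$
for some vector-valued function $b$.

Take $\psi\ne0$ and a coordinate $b_i$ that is not identically zero. The orthogonal matrices span all $d\times d$ matrices, so $W$ contains the $d$ functions $b_i(|x|)x_j/|x|$, $j\le d$. They are linearly independent, so they span $W$. Scale invariance now forces $b_i$ to be constant, as in case (a).

Thus $W$ is spanned by the functions $x_j/|x|$. Its only non-zero orthogonally invariant subspace is $W$ itself, so $V(\mathcal G)=W$. Then θ is the spatial median throughout $\mathcal G$, a contradiction.

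*Case (c).* We use the conjugation argument known as the Mautner phenomenon. The maps $\psi\mapsto\psi\circ A$ are sup-norm isometries of $W$. They depend continuously on $A$, because the weak* and norm topologies agree on $W$.

Consider a shear $N_s=I+se_ie_j^\top$ with $i\ne j$. For any $\beta>0$, it is conjugate to $N_{\beta s}$ by a positive diagonal matrix. The operator norm of $\psi\mapsto\psi\circ N_{\beta s}-\psi$ therefore does not depend on β, and letting $\beta\to0$ shows that it is zero. Shears generate $SL(d,\mathbb R)$, which acts transitively on $\mathbb R^d\setminus\{0\}$. Every member of $W$ is thus constant, and hence zero, a contradiction. □

**Proof of Theorem 4.1.** For $0<\xi<1$, let $G_\xi$ put masses $\pi_1,\pi_2,\pi_3$ at
$$x_1=\Phi^{-1}(\pi_1\xi)<x_2=\Phi^{-1}(\pi_1+\pi_2\xi)<x_3=\Phi^{-1}(1-\pi_3\xi).$$
Then $\int_0^1G_\xi\,d\xi=N(0,1)$. Mix $G_\xi$ with a small additional atom at $x_3$. For the resulting law:

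- with the first row of Table 1, the quartiles are uniquely $x_2$ and $x_3$;
- with the second row, the Hodges–Lehmann centre is uniquely $(x_2+x_3)/2$, because $\pi_3^2<\pi_3^2+2\pi_2\pi_3=1/2$;
- with the third row, the interquartile mean is at least $(3x_2+2x_3)/5$.

In each case the centre is weakly continuous at this law and is at least $c^*$. Fix $0<c<c^*$. By Gaussian smoothing, $G_\xi$ is a weak limit of densities $g_n\in\mathcal P$ with $\theta(g_n)>c$.

Suppose that $\phi\notin\tau_cC$. By (S2), there is a bounded ψ, continuous away from $c$, with $\int\psi\phi>0$ and with $\int\psi g\le0$ whenever $\theta(g)=c$. By continuity, some proper mixture of φ and $g_n$ has centre $c$, so $\int\psi g_n<0$. (This step follows the securability argument of Lipnowski and Ravid, 2020.) Hence $\int\psi\,dG_\xi\le0$ for every ξ at which $G_\xi$ has no atom at $c$. Integrating over ξ gives a contradiction.

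By symmetry and closedness, $\tau_\mu\phi\in C$ for all $|\mu|\le c^*$. Proposition 2.1 gives invisibility.

For the midhinge, take the minimiser ξ in (2), allowing $\xi=1$. Put $a=(x_3-x_2)/2$ and
$$\psi(x)=\tfrac13\{\mathbb I(x<-a)-2\,\mathbb I(x>a)-\tfrac14\}.$$
Let $X$ have quartiles $\pm k$. If $a\ge k$, then $P(X<-a)\le1/4$. If $a<k$, then $P(X<-a)\le3/4$ and $P(X>a)\ge1/4$. So ψ satisfies (1), and by symmetry so does $\psi(-\cdot)$. The function
$$m(c)=\int\psi(x-c)\phi(x)\,dx=\tfrac13\big[\Phi(c-a)-2\{1-\Phi(c+a)\}-\tfrac14\big]$$
is strictly increasing and vanishes at $c^*$. For a shift $\delta>2c^*$, these two scores give
$$\kappa\ge\inf_c\max\{m(c),m(\delta-c)\}=m(\delta/2)>0,$$
and Proposition 2.2 applies. □

**Proof of Theorem 4.2.** Put $z_d=\Phi^{-1}\{d/(d+1)\}$. The centre point theorem (Rado, 1946) states that every probability law on $\mathbb R^d$ has a point of depth at least $1/(d+1)$. The two functions
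$$\psi_\pm(x)=(d+1)^{-1}-\mathbb I(\pm\langle\delta,x\rangle\ge0)$$
therefore satisfy (1). They give $\kappa\ge\Phi(|\delta|/2)-d/(d+1)$, which is positive when $|\delta|>2z_d$. If the direction of δ is unknown, a sufficiently fine finite set of directions can be used instead.

For invisibility, it suffices to show that $p=\tau_\mu\phi\in C$ whenever $|\mu|\le z_d$. The symmetric function $\min\{p(x),p(-x)\}$ has mass $2\Phi(-|\mu|)\ge2/(d+1)$. We can thus write
$$p=\frac2{d+1}\,p_1+\frac{d-1}{d+1}\,p_2,$$
where $p_1,p_2$ are densities and $p_1(x)=p_1(-x)$.

Draw $X_0\sim p_1$ and $X_2,\dots,X_d\sim p_2$ independently, and put $X_1=-X_0$. Let $G$ be the uniform law on $X_0,\dots,X_d$. The expectation of $G$ has density $p$. Almost surely, the $X_i$ are non-zero and affinely independent. Their barycentric coordinate functions $\ell_0,\dots,\ell_d$ satisfy $\ell_i(0)\ge0$.

Fix such a $G$ and $\beta\in(0,1)$. Let $G_\beta$ be the sum of $(1-\beta)G$ and an atom of mass β at the origin, and let $g_\sigma$ be its convolution with $N(0,\sigma^2I)$. The components at $X_0$, $X_1$ and 0 together form a symmetric measure. So the depth of the origin under $g_\sigma$ is at least
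$$\frac{1-\beta}{d+1}+\frac\beta2.$$
For $s>0$, the closed halfspace $\{\ell_i\ge\ell_i(0)+s\}$ contains no atom of $G_\beta$ except possibly $X_i$. Its mass under $g_\sigma$ is thus at most $(1-\beta)/(d+1)+o(1)$ as $\sigma\to0$. For small σ, it contains no deepest point. These $d+1$ halfspaces cover everything outside a simplex of diameter $O(s)$ around the origin. Hence $\theta(g_\sigma)\to0$.

Re-centring $g_\sigma$, and then letting $\beta\to0$, shows that $G$ is a weak limit of members of $\mathcal G_0$. If $p\notin C$, the function ψ from (S2) satisfies $\int\psi\,dG\le0$ almost surely. Taking expectations contradicts $\int\psi p>0$. □

**Proof of Proposition 4.1.** Define the symmetric bilinear form
$$B(g,h)=\iint\operatorname{sign}(x+y)g(x)h(y)\,dx\,dy.$$
Then $|B(g,h)|\le\|g\|\|h\|$, and $\theta(g)=0$ if and only if $B(g,g)=0$. Also,
$$B(g,\phi)=\int(2\Phi-1)g,\qquad B(\tau_\mu\phi,\tau_\mu\phi)=2\Phi(\sqrt2\mu)-1.$$

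Any $g\in\mathcal G_0$ is within $r$ of some $\tau_\mu\phi$, so $|2\Phi(\sqrt2\mu)-1|\le2r$. It follows that $\mu=O(r)$ and $\|g-\phi\|=O(r)$. Therefore
$$|B(g,\phi)|=\tfrac12|B(g-\phi,g-\phi)|\le c_0r^2$$
for a constant $c_0$. The functions $\{\pm(2\Phi-1)-c_0r^2\}/2$ satisfy (1) and give $2\kappa=2\Phi(\delta/\sqrt8)-1-c_0r^2$. This proves detectability.

For invisibility, consider continuous, compactly supported functions with integral zero. Choose such an $h_1\ne0$, supported in $(0,\infty)$, with $B(h_1,\phi)=0$. The function $y\mapsto\int\operatorname{sign}(x+y)h_1(x)\,dx$ is non-zero and has compact support in $(-\infty,0)$. On that half-line it is therefore not a linear combination of 1 and Φ. So there is such an $h_2$, supported in $(-\infty,0)$, with $B(h_2,\phi)=0$ and $B(h_1,h_2)<0$. The sum $h=h_1+h_2$ has
$$B(h,\phi)=0,\qquad B(h,h)=2B(h_1,h_2)<0.$$

Fix a further such function $h_3$ with $B(h_3,\phi)\ne0$. For small δ, subtract an $O(\delta)$ multiple of $h_3$ from $h$ to obtain $\tilde h$ with $B(\tilde h,\tau_\delta\phi)=0$. Put
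$$g_\pm=\tau_\delta\phi\pm s\tilde h,\qquad s^2=-\frac{B(\tau_\delta\phi,\tau_\delta\phi)}{B(\tilde h,\tilde h)}=O(\delta).$$
Then $B(g_\pm,g_\pm)=0$. If $\delta\le c_1r^2$ with $c_1$ small enough, both $g_\pm$ lie in $\mathcal G_0$. Their average $\tau_\delta\phi$ thus lies in $C$, as does φ, and Proposition 2.1 applies. □
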